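# Spiral Down under Empirical Forecasts Is Undecidable with Twelve Fare Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Revenue can spiral down when an airline treats the demand it records as if its own booking controls had no effect on it. We show that this outcome cannot in general be predicted. We construct one flight with twelve fare classes, a very large capacity, and independent, identically distributed demand with finite support and rational probabilities. The revenue manager has untruncated data, forecasts with the empirical distribution of all past observations, and uses protection levels that are exactly optimal for the classical model. The only modeling error is that some customers who are refused a discount ask for the full fare. For this flight, no algorithm can tell from the booking history whether expected revenue will, with high probability, stay above 99% of the optimum forever or end up below 51%. The probability that it ever falls that low is a noncomputable number. We also give a remedy for any number of classes, assuming independent and identically distributed departures, observed refusals, and buy-up only to the full fare. It needs no experiments, and it keeps expected revenue above the average of past revenues, up to sampling error.

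*Subject classifications:* Revenue management: protection levels, buy-up. Forecasting: misspecified models. Computability: undecidability.

## 1. Introduction

A revenue management system works in a loop. Past bookings determine a forecast, the forecast determines which fares are available, and availability shapes the next bookings. Classical models leave out the last step. If discounts are easy to obtain, few requests for the full fare are recorded, and the system responds by making discounts easier still to obtain.

Cooper, Homem-de-Mello, and Kleywegt (2006) gave a mathematical account of this spiral-down effect for two fare classes and the rule of Littlewood (1972). For several forecasting methods they gave conditions under which the protection level converges, and they related its limits to fixed points. They closed with two problems. One was to find general, checkable conditions that say when spiral down occurs. The other was to avoid it, for which they noted that direct search over the controls requires costly experiments.

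Our main result is that no solution of the first problem can extend to twelve fare classes. This remains so if the analyst knows the true behavior of the customers and has unlimited computing time. We exhibit a single flight on which the loop simulates a universal computer. The input is encoded in the booking history, and about half of the revenue is lost if the computation halts. The flight is fixed, so its fixed points are the same for every history and do not settle the question. Simulation does not settle it either, because the period of nearly optimal revenue before the decline has no computable bound.

The setting is otherwise favorable to the manager. Discount customers arrive in increasing order of fare, their numbers are known, and nothing is censored. Each customer accepts one discount fare, the full fare, or both. These are the three customer types of Cooper et al. (2006).

The proof has three ingredients. First, with several discounts, a stream of customers can recognize a vector of protection levels: it produces more full-fare requests under that vector than under any nearby one. Mixing such streams lets us prescribe how the forecast responds to the controls. Second, one protection level can be made to spiral up and down repeatedly, and its position serves as a program counter. This keeps the number of classes small. Third, numbers are stored as ratios of quantities that grow faster than the sampling error. With high probability the computation therefore never makes a mistake.

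Our second result is more elementary and shows that prevention does not require prediction. The manager replays past booking records, treats each customer who received a discount as unwilling to pay more, and chooses the control that does best in the replay. For the three customer types above, and any arrival order, this rules out systematic deterioration. If no customer buys up, the rule approaches the optimal protection levels in revenue. Otherwise it need not.

Work since 2006 has extended the convergence theory in several directions. Lee et al. (2012) give conditions for convergence when the decision is one quantile of an empirical distribution. Cooper and Li (2012) study a misspecified buy-up model. Cooper et al. (2015) and Baek et al. (2026) study sellers whose demand models omit competitors. In economics, Esponda et al. (2021) and Fudenberg et al. (2021) describe the possible long-run behavior of misspecified Bayesian learners. In performative prediction, finding a stable point can be PPAD-hard (Anagnostides et al. 2026), while no-regret learning produces stable mixtures (Farina and Perdomo 2026). Those two results concern finding an equilibrium, whereas ours concerns the outcome that a given loop reaches.

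Simulating a machine by a dynamical system is a well-established method. We use the counter machines of Minsky (1967), and our arithmetic is in the spirit of the piecewise-constant flows of Asarin et al. (1995). Gamarnik (2002) proves undecidability of stability for constrained random walks and queueing systems. Closest in subject are Andrade et al. (2022), who show that replicator dynamics are Turing complete, and Hirota (2026), who obtains noncomputable basin probabilities for learning in games. Those learning dynamics evolve deterministically, and a payoff matrix is available to hold the program. Here the updates are random, one integer is learned from each departure, and all feedback must come from customers buying tickets. Noise of fixed size typically destroys unbounded analog memory (Maass and Orponen 1998). Our construction relies on sampling error becoming relatively smaller as data accumulate.

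Section 2 presents the framework and the main result. Section 3 illustrates the feedback that several discounts make possible. Section 4 builds the computer, and Section 5 realizes it as a flight. Section 6 gives the remedy, and Section 7 concludes. Proofs are in the Appendix.

## 2. The Framework

### 2.1. Customers and Booking Controls

A flight has $c$ seats and fares $f_1>\dots>f_n>0$. A *scenario* is a finite sequence of customers, each of one of three types.

- A type-a customer requests class 1.
- A type-b customer requests a particular class $j\ge2$ and leaves if refused.
- A type-ab customer requests a particular class $j\ge2$ and, if refused, immediately requests class 1.

Class-1 requests are accepted while seats remain. Under the control $\theta=(\theta_2,\dots,\theta_n)$, a class-$j$ request is accepted when more than $\theta_j$ seats remain.

The scenarios $\omega^1,\omega^2,\dots$ of successive departures are independent and identically distributed. Let $\mathrm{rev}(\theta,\omega)$ be the revenue from a scenario, and put
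$$R(\theta)=\mathbb E\,\mathrm{rev}(\theta,\omega^1),\qquad R^*=\max_\theta R(\theta).$$

We call a flight *standard* if it has the following two properties. First, there are finitely many scenarios, and the probabilities and fares are rational. Second, each scenario consists of a block of $d_n$ customers who first request class $n$, then a block of $d_{n-1}$ who first request class $n-1$, and so on down to class 2, followed by the type-a customers. The block sizes $d_j$ are the same in every scenario.

### 2.2. Forecasts and Protection Levels

The observed quantity $X^k$ is the number of class-1 requests on departure $k$, including those made after the flight is full. The manager regards it as exogenous and forecasts it with the empirical distribution of $X^1,\dots,X^k$. This is a good forecasting method in the sense of Cooper et al. (2006, Proposition 3).

Let $N^k(x)=\#\{t\le k:X^t\ge x\}$. The Littlewood level $L_j^k$ is the smallest $(1-f_j/f_1)$-quantile of the forecast. Thus, for integer $x$,
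$$L_j^k\ge x\iff N^k(x)>kf_j/f_1. \tag{1}$$
On a standard flight, the control for departure $k+1$ is
$$\theta_j^k=L_j^k+d_2+\dots+d_{j-1}. \tag{2}$$
The control for the first departure is arbitrary and fixed.

The levels (2) are optimal for the classical independent-demand model (Brumelle and McGill 1993). To see this, note that the marginal seat values for class 1 are $f_1N^k(x)/k$, $x\ge1$, and that exactly $L_j^k$ of them exceed $f_j$. Adding a class $i$ with known demand inserts $d_i$ copies of $f_i$ into the ordered list of marginal values. Hence (2) counts the seats worth more than $f_j$ to classes $1,\dots,j-1$.

### 2.3. Main Result

A two-counter machine has states $0,\dots,G-1$ and two nonnegative integer variables. At each step it sees its state and which variables are nonzero. It then changes state and adds $-1$, $0$, or $1$ to each variable. It halts on reaching state $G-1$. On input $y$ it starts in state 0 with variables $(y,0)$. There is such a machine $\mathcal M$ for which no algorithm decides, given $y$, whether it halts (Minsky 1967, Chapter 14). We fix this machine.

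**Theorem 1.** *There is a standard flight with twelve fare classes, controlled by (1)–(2), with the following property. Given an integer $y\ge0$ and a rational $\delta>0$, one can compute a finite history of observed quantities that has positive probability. Conditional on this history, the following hold with probability at least $1-\delta$.*

1. *If $\mathcal M$ does not halt on $y$, then $R(\theta^k)\ge0.99R^*$ for every $k\ge1$.*
2. *If $\mathcal M$ halts on $y$ after $m$ steps, then $R(\theta^k)\ge0.99R^*$ for $1\le k\le2^ms$, where $s$ is the length of the history, and $R(\theta^k)\le0.51R^*$ for all sufficiently large $k$.*

The history need not be supplied from outside for this to have consequences. Part (c) below concerns the process started without data. A real number is *computable* if an algorithm can approximate it to any requested accuracy.

**Corollary 1.** *For the flight of Theorem 1, let $\mathcal D$ be the event that $R(\theta^k)\le0.51R^*$ for some $k\ge1$.*

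*(a) For no $\delta\in(0,1/2)$ can an algorithm distinguish histories after which $R(\theta^k)\ge0.99R^*$ forever, with probability at least $1-\delta$, from histories after which $R(\theta^k)\le0.51R^*$ for all large $k$, with probability at least $1-\delta$.*

*(b) Among histories for which $\mathcal D$ has conditional probability at least $0.9$, no computable function of the history bounds the median time at which $\mathcal D$ first occurs.*

*(c) The number $\mathbb P(\mathcal D)$ is not computable.*

## 3. A Deterministic Example

Bookings on a standard flight can be tracked with one integer.

**Lemma 1.** *Suppose that the control is obtained from $L=(L_2,\dots,L_n)$ by (2). Start with $u=c-\sum_jd_j$ and process the blocks in order of arrival. In block $j$, the customers who are refused the discount are the last*
$$r_j=\min\{d_j,(L_j-u)^+\}. \tag{3}$$
*After the block, $u$ increases by the number of type-b customers among them. The observed quantity is the number of type-a customers plus the number of refused type-ab customers.*

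With two classes, raising the protection level cannot reduce the observed quantity. With three classes it can.

**Example 3.1.** Let $c=4$ and $L_2=1$. Block 3 has three customers, of types b, ab, ab in order of arrival. Block 2 has one customer, of type ab. There are no type-a customers, and initially $u=0$.

| $L_3$ | $r_3$ | $u$ after block 3 | $r_2$ | $X$ |
|---|---|---|---|---|
| 1 | 1 | 0 | 1 | 2 |
| 2 | 2 | 0 | 1 | 3 |
| 3 | 3 | 1 | 0 | 2 |

Too little protection gives a flexible customer a discount. Too much turns away the type-b customer, and the seat left over gives a later flexible customer a discount. The event $X=3$ therefore identifies $L_3=2$. Section 5 uses the same device to identify an entire vector of levels.

## 4. Computing with Noisy Counters

This section makes no reference to flights. We consider a vector $Z$ of real *counters*, consisting of

- clock counters $C_1\ge\dots\ge C_P$;
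- direction counters $D_1,D_2$;
- seven *registers* $U,A_0,A_1,A_2,S,T,F$.

For each counter $Q$, let $\sigma_Q=1$ if $Q>0$ and $\sigma_Q=0$ otherwise. The *clock position* is $h=\sum_t\sigma_{C_t}$. We define a rational drift vector $v(Z)$ that depends only on these signs.

### 4.1. The Clock

Set
$$v_{C_t}=\begin{cases}+1&\text{if }t\le h-2+\sigma_{D_1}+\sigma_{D_2}+\sigma_F,\\-1&\text{otherwise,}\end{cases}
\qquad
v_{D_i}=\begin{cases}+1&\text{if }h=0,\\-1&\text{if }h=P,\\2\sigma_{D_i}-1&\text{otherwise.}\end{cases} \tag{4}$$
While $F$ is positive, the position will climb from 0 to $P$, return to 0, and repeat.

The program is a list of fewer than $P$ instructions, numbered from 1. Instruction $t$ is *active* when $h=t$ and $\sigma_{D_1}=\sigma_{D_2}=\sigma_F=1$. An active instruction determines the drift of the registers. Write $\mathbf 1_Q$ for the unit vector of register $Q$. If $\sigma_F=0$, the registers have drift $-\mathbf 1_F$. In all remaining cases they have drift zero.

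### 4.2. The Program

There are two kinds of instruction. The *stop* instruction has drift $-\sigma_T\mathbf 1_F$. A *pour* of register $Q$, with coefficient vector $w$ satisfying $w_Q=0$, has drift
$$(2\sigma_Q-1)(w-\mathbf 1_Q). \tag{5}$$
Its intended effect is to add $w_{Q'}Q$ to each other register $Q'$ and to leave $Q$ at zero. If $Q\ne T$ and $w_T=0$, we allow $w$ to depend on $\sigma_T$. Below, a named destination has coefficient 1 unless another is given, and all other coefficients are zero.

Integers $e_0,e_1,e_2$ are represented by $A_i=2^{e_i}U$. The registers $S$ and $T$ are zero between uses. We combine pours as follows.

- To *scale $Q$ by $\lambda$*, pour $Q$ into $S$, and then pour $S$ into $Q$ with coefficient $\lambda$.
- To *test $e_i\ge\gamma$*, for an integer $\gamma\ge0$, pour $A_i$ into both $S$ and $T$, and pour $S$ back into $A_i$. Then pour $U$ into $S$ and, with coefficient $-\frac34 2^\gamma$, into $T$, and pour $S$ back into $U$. Now $T=(2^{e_i}-\frac34 2^\gamma)U$, which is positive exactly when $e_i\ge\gamma$.
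- To *clear $T$*, pour it with $w=0$.
- To execute "*if $e_i\ge\gamma$, add $(\Delta_0,\Delta_1,\Delta_2)$*," perform the test, scale each $A_l$ by $2^{\sigma_T\Delta_l}$, and clear $T$.

One pass through the program simulates one step of $\mathcal M$. At the start of a pass, $e_0$ is four times the state, $e_1$ and $e_2$ are the machine's variables, and $F=U$.

1. Test $e_0\ge4(G-1)$, execute the stop instruction, and clear $T$.
2. If $e_1\ge1$, add $(1,0,0)$. If $e_2\ge1$, add $(2,0,0)$. Now $e_0$ encodes everything the machine sees.
3. For $\gamma=4(G-1)-1,\dots,0$ in decreasing order, let $(g,\Delta_1,\Delta_2)$ be the new state and the increments that $\mathcal M$ prescribes for code $\gamma$. If $e_0\ge\gamma$, add $(4g-4G-\gamma,\Delta_1,\Delta_2)$.
4. Scale $A_0$ by $2^{4G}\Lambda$, and scale $A_1,A_2,U$ by $\Lambda$. When pouring $U$ into $S$ here, also pour it into $F$ with coefficient $\Lambda-1$.

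Exactly one addition takes place in step 3, because it makes $e_0$ negative. Step 4 restores $e_0$ to four times the new state and multiplies the unit $U=F$ by $\Lambda$.

The number of instructions does not depend on $\Lambda$. Fix $P\ge20$ larger than that number, and let $\Lambda=3^P$. This completes the definition of $v$. Let $V\ge1$ be the largest absolute value of its entries.

### 4.3. Noisy Runs

**Definition 1.** A *noisy run* on input $y$ from time $s$ is a sequence $(Z^k)_{k\ge s}$ with ordered clock counters and initial values
$$C_t=-s/2,\quad D_i=s/2,\quad U=A_0=A_2=F=s^{5/6},\quad A_1=2^ys^{5/6},\quad S=T=0, \tag{6}$$
for which there is a sequence $(Y^k)_{k\ge s}$ such that:

1. $Y^s=Z^s$, and $\|Z^k-Y^k\|_\infty\le k^{2/3}$ for all $k$;
2. $Y^{k+1}-Y^k=v(Z^k)$ before the first time at which $F^k\le0$;
3. $\|Y^{k+1}-Y^k\|_\infty\le V$ and $Y_F^{k+1}-Y_F^k\le v_F(Z^k)$ for all $k$.

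**Proposition 1.** *There is a constant $K\ge1$ such that every noisy run with $s\ge K2^{6y}$ behaves as follows. If $\mathcal M$ does not halt on $y$, then $F^k>0$ for all $k\ge s$. If it halts after $m$ steps, then $F^k>0$ for $s\le k\le2^ms$, and $F^k\le0$ for all sufficiently large $k$.*

## 5. A Flight with Twelve Fare Classes

### 5.1. Levels and Scenarios

Define
$$W=100P,\qquad M=10^5W,\qquad u_0=M+109W+1,\qquad B=u_0+M+1,$$
and let $x_j=B+(j-2)W$. The classes, in order of arrival, have the following roles.

| Class $j$ | Block size $d_j$ | Role |
|---|---|---|
| 12 | $M+11W$ | register $F$ |
| 11, 10 | $11W$ | direction counters |
| 9 | $11W$ | all the clock counters |
| 8, …, 3 | $11W$ | the other six registers |
| 2 | $M+1$ | the class that spirals down |

Let $d=\sum_jd_j=2M+110W+1$ and $c=u_0+d$. The recursion of Lemma 1 then starts at $u_0$.

Put $J=\{3,\dots,12\}\setminus\{9\}$, and define the windows
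$$I_j=\{x_j-1,x_j\}\ \ (j\in J),\qquad I_9=\{x_9-2,\dots,x_9+P+1\},\qquad I_2=\{0,\dots,B\}.$$
A vector $L$ is *regular* if $L_j\in I_j$ for every $j$. It then determines signs and a clock position by
$$\sigma_j=L_j-x_j+1\ \ (j\in J),\qquad h=\min\{P,(L_9-x_9)^+\}.$$
For $j\in J$, write $v_j(L)$ for the resulting drift of the counter assigned to class $j$.

We use four kinds of scenario. Positions within a block are counted from the back, so that positions $1,\dots,r_j$ are refused. A discount customer whose type is not specified has type b.

**The main scenario.** All discount customers have type ab, and there are no type-a customers.

**Plain scenarios.** All discount customers have type b, and there are $x$ type-a customers. Thus $X=x$ under every control. We include 21 values of $x$: the value $B$, the pair $x_j-1,x_j$ for each $j\in J$, and the pair $x_9,x_9+P$.

**The clock scenario.** The type-ab customers are those beyond position $M$ in block 12, all those in blocks 11 and 10, and those in positions $7W+2,\dots,7W+P+1$ of block 9. There are $x_9-27W-2$ type-a customers.

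**Test scenarios.** There is one for each pair $(\ell,j)$, where $j\in J$ and $\ell$ is regular with $\ell_2=B$. Put $\rho_i=\ell_i-B+1$. The type-ab customers occupy positions $M+1,\dots,M+\rho_{12}$ of block 12 and positions $1,\dots,\rho_i$ of each other block $i$. There are $x_j-\sum_i\rho_i\ge0$ type-a customers.

**Proposition 2.** *Let $L$ be regular.*

*(a) The main scenario gives $X=\max\{L_2,u_0\}-1+\sigma_{12}$.*

*(b) The clock scenario gives $X=x_9+h-2+\sigma_{10}+\sigma_{11}+\sigma_{12}$.*

*(c) The test scenario $(\ell,j)$ gives $X=x_j$ if $L=\ell$. Otherwise it gives $x_j-W/2\le X<x_j$.*

Part (a) reproduces two cases of the deterministic example of Cooper et al. (2006, Section 3). If $\sigma_{12}=1$, the observation confirms the level $L_2=B$. If $\sigma_{12}=0$, it falls one short, and a spiral begins.

### 5.2. Probabilities and Fares

Give each plain scenario probability $q=10^{-5}$. Give the clock scenario probability $2\kappa$, and the test scenario $(\ell,j)$ probability $\kappa(V+v_j(\ell))$. Choose the rational number $\kappa>0$ so that $\kappa V\le q/2$ and the clock and test scenarios together have probability at most $q$. The main scenario receives the remaining probability, which is at least $1-22q$.

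For $j\ge3$, *group $j$* consists of the pair of plain scenarios for class $j$ together with its test scenarios, or the clock scenario if $j=9$. Let $\mu_j$ be the total probability of groups $j+1,\dots,12$. Set
$$f_1=1,\qquad f_2=23q,\qquad f_9=\mu_9+q+\kappa,\qquad f_j=\mu_j+q+\kappa V\ \ (j\in J).$$
The fares are strictly decreasing, because $\mu_{j-1}\ge\mu_j+2q$ and $\mu_2\le22q$.

**Proposition 3.** *Let $L$ be regular, and let $\mathbb P_L$ denote probability under the corresponding control. Then*
$$\mathbb P_L(X>\max I_j)\le f_j-q\ \ (j\ge2),\qquad \mathbb P_L(X\ge\min I_j)\ge f_j+q/2\ \ (j\ge3). \tag{7}$$
*For $1\le t\le P$ and $j\in J$,*
$$\frac{\mathbb P_L(X\ge x_9+t)-f_9}{\kappa}=v_{C_t},\qquad
\frac{\mathbb P_L(X\ge x_j)-f_j}{\kappa}=\begin{cases}v_j(L)&\text{if }L_2=B,\\-V&\text{if }L_2<B.\end{cases} \tag{8}$$

Accordingly, we define the counters of the flight by
$$C_t^k=\frac{N^k(x_9+t)-kf_9}{\kappa},\qquad Z_j^k=\frac{N^k(x_j)-kf_j}{\kappa}\ \ (j\in J). \tag{9}$$
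The clock counters are automatically ordered. By (1), the signs of the counters agree with the signs and position defined from $L^k$ whenever $L^k$ is regular. The proof of Theorem 1 shows that, after a suitable history, these counters form a noisy run with high probability.

## 6. Preventing Spiral Down

We now allow any number of classes and any distribution of the scenarios of Section 2.1. The arrival order and the numbers of discount customers may be random and dependent.

Suppose that the manager records all requests in order, including whether each refused customer went on to request class 1. The only types not revealed are those of customers who received a discount. Let $\tilde\omega^k$ be the scenario obtained by assigning type b to these customers.

**Lemma 2.** *For every control $\theta$, $\mathrm{rev}(\theta,\tilde\omega^k)\le\mathrm{rev}(\theta,\omega^k)$. Equality holds for the control used on departure $k$.*

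The *replay rule* uses an incumbent control $\theta^0$ on the first $k_0\ge1$ departures. For $k\ge k_0$ it chooses
$$\theta^k\in\arg\max_{\theta\in\{0,\dots,c\}^{n-1}}\ \sum_{t=1}^k\mathrm{rev}(\theta,\tilde\omega^t). \tag{10}$$
Unlike the observed quantity $X$, the replay remembers that a customer who bought up had first asked for a discount. On a standard flight without type-ab customers, the classical levels (2), capped at $c$, solve (10).

**Theorem 2.** *Let $\delta\in(0,1)$ and*
$$\varepsilon_k=cf_1\sqrt{\log\big(8(c+1)^nk^2/\delta\big)/k}.$$
*There is an absolute constant $K_0$ such that, for every scenario distribution, the replay rule satisfies the following with probability at least $1-\delta$, simultaneously for all $l\ge k\ge k_0$.*

*(a) $R(\theta^l)$ is at least the average realized revenue of departures $1,\dots,k$, less $K_0\varepsilon_k$.*

*(b) $R(\theta^l)\ge R(\theta^0)-K_0\varepsilon_{k_0}$.*

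*(c) If no type-ab customer received a discount on departures $1,\dots,k$, then $R(\theta^l)\ge R^*-K_0\varepsilon_k$.*

The bounds do not weaken as $l$ grows, so repeated updating cannot accumulate a systematic loss. Part (c) applies when there is no buy-up, and also with $k=k_0$ when the incumbent closes every discount. We make no claim that (10) can be solved efficiently for large $n$.

The principle behind the proof is that of incremental minorization (Neal and Hinton 1998, Mairal 2013). Sturt (2021) uses a related worst-case treatment of unrevealed preferences to seek improvements over past assortments. Lemma 2 shows that, for protection levels, one simple replay gives the worst case for all controls at once.

## 7. Conclusions

### 7.1. Implications

No computable criterion is both necessary and sufficient for spiral down under empirical forecasts with twelve fare classes. A general theory must therefore settle for sufficient conditions or restrict customer behavior further. Theorem 2 shows that a guarantee against deterioration can nevertheless be obtained by changing how booking records are used.

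### 7.2. Limitations and Future Directions

The flight of Theorem 1 is a worst-case construction. Its capacity and time scales are far beyond those of practice, and the proof uses exact relations between fares and probabilities. It also uses the unlimited memory of the empirical distribution, so it does not cover exponential smoothing. The theorem says nothing against a complete characterization for two classes, the case in which Cooper et al. (2006) posed their question. The smallest number of classes for which prediction is undecidable remains open.

## Appendix. Auxiliary Results and Proofs

**Proof of Lemma 1.** Subtract every class-1 request from the inventory, even after it reaches zero. This changes no decision about a discount. If the inventory before block $j$ is $I$, put $u=I-d_2-\dots-d_j$. The number of discounts sold in the block is
$$\min\{d_j,(I-\theta_j)^+\}=\min\{d_j,(u+d_j-L_j)^+\}.$$
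They go to the earliest customers, which gives (3). Every customer in the block reduces the inventory by one, except for refused customers of type b. This gives the update of $u$. □

The next lemma concerns a noisy run with its sequence $Y$. We use repeatedly that a counter has the sign of its $Y$-coordinate whenever the latter exceeds $k^{2/3}$ in absolute value. In this lemma and in the proof of Proposition 1, constants in $O(\cdot)$ depend only on the fixed drift $v$.

Call a time $s$ *low* if
$$Y_{D_1}^s=Y_{D_2}^s\in[s/10,s]\quad\text{and}\quad -Y_{C_t}^s\in[s/10,s]\text{ for all }t.$$
Call it *high* if these conditions hold for $-Y^s$.

**Lemma 3.** *Let $s$ be a sufficiently large low time. For as long as $F$ remains positive, the run has the following description. There are numbers $s=\tau_0<\dots<\tau_P$, with successive gaps at least $s/10$, and a high time $s'=\tau_{P+1}>\tau_P$ in $[2^Ps/10,\ 3\cdot2^Ps]$. The position is $t$ on $[\tau_t,\tau_{t+1}]$, except within $O(s^{2/3})$ of $\tau_1,\dots,\tau_P$. On $[s,s']$, both direction counters are positive whenever $h<P$.*

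*The mirror statement holds from a high time to a low time. During that interval, both direction counters are negative whenever $h>0$.*

*Proof.* Put $E=s^{2/3}$ and $a_t=-Y_{C_t}^s$, and define
$$\tau_t-s=2(\tau_{t-1}-s)+a_t.$$
The gaps are at least $s/10$, and $\tau:=\tau_P$ lies in $[2^Ps/10,\ 2^Ps]$. We consider only times $k\le3\cdot2^Ps$, so $k^{2/3}=O(E)$.

Let $k^*$ be the first time at which $Y_{D_1}^k\le k^{2/3}$. Before $k^*$, both direction counters are positive and their $Y$-coordinates have a common value $Y_D$. By (4), $C_1$ then has drift $+1$. For $t\ge2$, the counter $C_t$ has drift $+1$ if $C_{t-1}>0$ and $-1$ otherwise. Induction on $t$ gives, for $k\le k^*$,
$$Y_{C_t}^k=\begin{cases}-a_t-(k-s)+O(E)&\text{if }k\le\tau_{t-1},\\k-\tau_t+O(E)&\text{if }k\ge\tau_{t-1}.\end{cases}$$
Indeed, the formula for $t$ determines the sign of $C_t$ except within $O(E)$ of $\tau_t$, and this implies the formula for $t+1$.

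It follows that $Y_D^k=b-|k-\tau|+O(E)$ for $k\le k^*$, where $b=Y_D^s+\tau-s\in[\tau/2,\tau]$. Hence $k^*=\tau+b+O(E)$. At that time every $Y_{C_t}$ is at least $\tau/2-O(E)$.

These coordinates move at unit speed, so $h=P$ from $k^*$ until $s'=k^*+\lfloor\tau/4\rfloor$. Both direction counters have drift $-1$ during this interval. Therefore
$$Y_D^{s'}=-\tau/4+O(E),\qquad Y_{C_t}^{s'}\ge\tau/4-O(E),\qquad \tau<s'\le9\tau/4+O(E).$$
Unit speed also keeps the absolute values of these coordinates at most $s'$. Thus $s'$ is high.

When $\sigma_F=1$, the map $C_t\mapsto-C_{P+1-t}$, $D_i\mapsto-D_i$ preserves (4), apart from the convention for the sign of zero. That convention was not used, so the mirror statement follows. □

**Proof of Proposition 1.** The initial time $s_0=s$ is low. While $F$ is positive, Lemma 3 gives low times $s_1,s_2,\dots$ with
$$4^P/100\le s_{m+1}/s_m\le9\cdot4^P.$$
Call $[s_m,s_{m+1}]$ *round $m$*, and put $E_m=s_m^{2/3}$. In each round, the instructions are active in order, each on an uninterrupted stretch of length at least $s_m/10-O(E_m)$. Outside these stretches the registers have nonzero drift on only $O(E_m)$ steps.

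Let $U_m=\Lambda^ms^{5/6}$, the value of $U$ after $m$ exact passes. Since $P\ge20$, we have $2\Lambda\le4^P/100$ and $(9\cdot4^P)^{2/3}\le\Lambda/2$. Consequently,
$$\frac{E_m}{U_m}\le2^{-m}K^{-1/6},\qquad \frac{2^{y+m}U_m}{s_m}\le K^{-1/6}. \tag{11}$$

We show by induction that, if $\mathcal M$ performs at least $m$ steps, then:

- $F$ is positive through time $s_m$;
- $Y_S$ and $Y_T$ are $O(E_m)$ at time $s_m$;
- at that time, the $Y$-coordinates of the other five registers are within a factor $\exp\big(\pm O(\sum_{i<m}E_i/U_i)\big)$ of their values after $m$ exact passes.

By (11), we can take $K$ so large that these relative errors, including those arising within round $m$, are below 1%. The assertions hold for $m=0$.

*Pours.* The machine's variables are at most $y+m+1$ during round $m$, so the exact register values are $O(2^{y+m}U_m)$. Consider the stretch of a pour of $Q$, and suppose that $w$ is constant on it. By (5), the register vector $Y+Y_Q(w-\mathbf 1_Q)$ does not change. Moreover, $|Y_Q|$ falls by one at every step on which it exceeds $k^{2/3}$. By (11), the stretch is long enough for $|Y_Q|$ to reach $O(E_m)$, where it remains. The pour therefore has its intended effect, with additive error $O(E_m)$. The steps outside the stretches add a further $O(E_m)$.

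*Tests.* After a test of $e_i\ge\gamma$, the 1% bound gives
$$Y_T\ge(0.99-0.7575)2^\gamma U_m-O(E_m)\quad\text{if }e_i\ge\gamma,$$
$$Y_T\le(0.505-0.7425)2^\gamma U_m+O(E_m)\quad\text{if }e_i<\gamma.$$
Thus $T$ has the correct sign, and $|Y_T|\ge U_m/5$ until it is cleared. Proceeding instruction by instruction, we see that every conditional pour uses the correct, constant coefficient vector.

*A round in which the machine has not halted.* The stop instruction has drift zero on its stretch. Each of $U,A_0,A_1,A_2$ is multiplied by the correct positive constant, with additive error $O(E_m)$. Their exact final values are at least $U_m$, so the new relative error is $O(E_m/U_m)$.

The coordinate $Y_F$ becomes $Y_F+(\Lambda-1)Y_U+O(E_m)$. Its relative error is therefore a convex combination of earlier errors plus $O(E_m/U_m)$. It stays above $U_m/2$ throughout the round, so $F$ stays positive.

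Finally, $S$ and $T$ are emptied after their last use. The bounds on their residuals do not depend on earlier rounds. This completes the induction and proves all the assertions that $F^k>0$, since $s_m\ge2^ms$.

*The halting round.* Suppose that round $m$ starts in the halting state. During the stop instruction, $Y_F$ falls at unit speed from a value within 2% of $U_m$. Consider the first time at which $Y_F^k\le k^{2/3}$. By (11), it lies at least $U_m/2$ from both ends of the stretch.

The formulas in the proof of Lemma 3 show that the clock and direction coordinates of $Y$ are then at least $U_m/5$ in absolute value, as is $Y_T$. By condition 3 of Definition 1, these counters keep their signs for the next $O(E_m)$ steps. During those steps $v_F=-1$, whatever the sign of $F$. Hence $Y_F^k$ falls below $-k^{2/3}$.

From then on, $F^k<0$ forces $Y_F$ to fall by at least one per step, while $k^{2/3}$ grows by less than one. Thus $F$ remains negative. □

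**Proof of Proposition 2.** For regular $L$, equation (3) gives $r_{12}=M+10W+\sigma_{12}$.

(a) There are no type-b customers, so $u=u_0$ throughout. Blocks $11,\dots,3$ are refused entirely, and $r_2=(L_2-u_0)^+$. Therefore
$$X=M+109W+\sigma_{12}+(L_2-u_0)^+=\max\{L_2,u_0\}-1+\sigma_{12}.$$

In the clock and test scenarios, the last $M$ customers of block 12 have type b and are refused. We may delete them and start the recursion at $u=u_0+M=B-1$.

(b) Blocks 12, 11, and 10 leave $u$ at $B-1$. They contribute $27W+\sigma_{12}+\sigma_{11}+\sigma_{10}$ class-1 requests. Block 9 has $r_9=7W+1+(L_9-x_9)$, so it contributes $h$. Adding the type-a customers gives the formula.

(c) We have $X\le x_j$, with equality exactly when every type-ab customer is refused. This happens if $L=\ell$.

Otherwise, consider the first block $i$ for which $L_i\ne\ell_i$. It is entered with $u=B-1$. If $L_i<\ell_i$, one of its type-ab customers is accepted. If $L_i>\ell_i$, then $i\ge3$ and a type-b customer is refused. In that case $u\ge B\ge L_2$ at block 2, whose type-ab customer is accepted. In both cases $X<x_j$.

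For the lower bound, put $g=u-(B-1)$. A block $i\ge3$ changes $g$ to $\max\{g,L_i-\ell_i\}$, so $0\le g\le P+3$ on entry to every block. Block $i\ge3$ accepts at most $(\ell_i-L_i+g)^+\le2(P+3)$ type-ab customers, and block 2 has only one. Thus $x_j-X\le20(P+3)+1\le W/2$. □

**Proof of Proposition 3.** By Proposition 2, every scenario of group $j$ gives $\max I_{j-1}<X\le\max I_j$. The two scenarios outside the groups give $X\le B$. Hence $\mathbb P_L(X>\max I_j)=\mu_j$. For $j\ge3$, both plain scenarios of group $j$ give values in $I_j$, so $\mathbb P_L(X\ge\min I_j)\ge\mu_j+2q$. This proves (7).

The same proposition gives
$$\mathbb P_L(X\ge x_9+t)=\mu_9+q+2\kappa\,\mathbb I\{t\le h-2+\sigma_{10}+\sigma_{11}+\sigma_{12}\},$$
$$\mathbb P_L(X\ge x_j)=\mu_j+q+\kappa(V+v_j(L))\,\mathbb I\{L_2=B\}.$$
Subtracting the fares proves (8). □

**Proof of Theorem 1.** *The history.* Take $s=\nu^6\ge K2^{6y}$, where $\nu$ is a multiple of twice a common denominator of $\kappa$, the $\mu_j$, and the fares. Let $z_j$ be the initial value in (6) of the counter assigned to class $j$, with $z_9=-s/2$. Since $|z_j|\le s$,
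$$\mu_js\le f_js+\kappa z_j\le\mu_{j-1}s\qquad(3\le j\le12),$$
and all these numbers are integers.

For each $j\ge3$, include the larger plain value of group $j$ exactly $(f_j-\mu_j)s+\kappa z_j$ times. Include the smaller value exactly $(\mu_{j-1}-f_j)s-\kappa z_j$ times. Fill the remaining $(1-\mu_2)s$ places with $B$, and arrange the history in nonincreasing order.

This history has positive probability, because plain scenarios produce it under any controls. Its empirical distribution satisfies the inequalities (7), and its counters (9) equal (6). We condition on it from now on.

*The sampling error.* For $k\ge s$ and $0\le x\le x_{12}+1$, let
$$\xi^k(x)=N^k(x)-N^s(x)-\sum_{t=s}^{k-1}\mathbb P_{L^t}(X\ge x).$$
For each $x$ this is a martingale with increments bounded by one. By Azuma's inequality, the event
$$|\xi^k(x)|\le\kappa k^{2/3}\quad\text{for all such }k\text{ and }x \tag{12}$$
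fails with probability at most $2(x_{12}+2)\sum_{k\ge s}\exp(-\kappa^2k^{1/3}/2)$. We can compute a value of $\nu$ for which this is below $\delta$. Assume (12).

*The counters form a noisy run.* Suppose that $L^s,\dots,L^{k-1}$ are regular. By (7) and (12),
$$N^k(\max I_j+1)\le k(f_j-q)+\kappa k^{2/3}<kf_j\qquad(j\ge2),$$
$$N^k(\min I_j)\ge k(f_j+q/2)-\kappa k^{2/3}>kf_j\qquad(j\ge3).$$
By (1), $L^k$ is regular. Hence all the vectors $L^k$, $k\ge s$, are regular.

Define $Y^k$ by subtracting from each counter in (9) the corresponding $\xi^k(x)/\kappa$. Condition 1 of Definition 1 follows from (12), and condition 3 follows from (8). As long as $\sigma_{12}=1$ and $L_2=B$, every scenario gives $X\ge B$. Since the history also has no value below $B$, we have $L_2^k=B$ until $F$ first becomes nonpositive. Condition 2 now follows from (8), and Proposition 1 applies.

*Revenue while $F$ is positive.* The main scenario has $d\le c$ customers, so all are served, and $X=B=d-W+1$ of them pay the full fare. Every other scenario yields at most $c\le2d$. Comparing also with the control that closes all discounts, we obtain
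$$(1-22q)d\le R^*\le(1+44q)d,\qquad R(\theta^k)\ge(1-22q)B\ge0.99R^*.$$
The last bound holds for $1\le k<s$ as well. Indeed, the history is nonincreasing, so $L^k\ge L^s$ componentwise, and by (3) the main scenario then gives $X\ge B$.

*Revenue after halting.* Eventually $\sigma_{12}=0$ forever. Suppose that $u_0\le x\le B$ and that $L_2^k\le x$ for all large $k$. By Proposition 2(a), the main scenario then gives $X<x$. Therefore $\mathbb P_{L^k}(X\ge x)\le22q<f_2$ for all large $k$. By (12) and (1), eventually $L_2^k\le x-1$.

Starting from $x=B$ and repeating, we find that eventually $L_2^k<u_0$. Only $M+109W$ customers in the main scenario then pay the full fare, and the others pay at most $23q$. Hence
$$R(\theta^k)\le M+109W+23qd+44qd\le0.502\,d\le0.51R^*.\qquad\square$$

**Proof of Corollary 1.** By Theorem 1, an algorithm as in (a) would decide whether $\mathcal M$ halts. A bound as in (b), applied with $\delta=0.1$, would bound the number of steps of every halting computation, with the same consequence.

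For (c) we use the argument familiar from the halting probability of Chaitin (1975). For each finite history $\eta$, enumeration of finite scenario sequences gives computable rational lower bounds that increase to $\mathbb P(\mathcal D\cap\eta)$. There are finitely many possible histories of each length, and their values of $\mathbb P(\mathcal D\cap\eta)$ sum to $\mathbb P(\mathcal D)$.

If $\mathbb P(\mathcal D)$ were computable, subtracting the lower bounds for the other histories would give convergent upper bounds on $\mathbb P(\mathcal D\cap\eta)$. We could then compute $\mathbb P(\mathcal D\mid\eta)$ for every history of positive probability. Theorem 1 would let us decide whether $\mathcal M$ halts. □

**Proof of Lemma 2.** The assertion of equality is immediate. For the inequality, it suffices to show that changing one customer from type b to type ab cannot reduce revenue. Nothing changes unless she is refused and a seat remains. In that case she pays $f_1$, and the rest of the scenario starts with one seat fewer.

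Compare two continuations whose inventories differ by one. If they treat a customer differently, there are two possibilities. She may buy a discount ticket from the larger inventory and a full-fare ticket from the smaller. Then the gap persists and the smaller inventory earns more. Alternatively, she buys only from the larger inventory. Then the larger gains at most $f_1$, and the inventories coincide from then on. The extra seat is therefore worth at most $f_1$. □

**Proof of Theorem 2.** Normalize so that $cf_1=1$. Put $\zeta_{t+1}=\mathrm{rev}(\theta^t,\omega^{t+1})-R(\theta^t)$. This is a martingale difference whose conditional range has length at most one, and $\sum_{t\ge k}(t+1)^{-2}\le1/k$. Hoeffding's inequality, its maximal version for martingales, and a union bound show that, with probability at least $1-\delta$,
$$\Big|\frac1k\sum_{t=1}^k\mathrm{rev}(\theta,\omega^t)-R(\theta)\Big|\le\varepsilon_k,\qquad \sum_{t=k}^{l-1}\frac{\zeta_{t+1}}{t+1}\ge-\varepsilon_k \tag{13}$$
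for all $\theta\in\{0,\dots,c\}^{n-1}$ and all $l\ge k\ge1$. Assume (13).

For $k\ge k_0$, let $k\varphi_k$ be the optimal value in (10). The two assertions of Lemma 2 give
$$\varphi_k\le R(\theta^k)+\varepsilon_k,\qquad (k+1)\varphi_{k+1}\ge k\varphi_k+\mathrm{rev}(\theta^k,\omega^{k+1}). \tag{14}$$
Hence $\varphi_{k+1}-\varphi_k\ge(\zeta_{k+1}-\varepsilon_k)/(k+1)$.

For $t\ge k$ we have $\varepsilon_t^2\le\varepsilon_k^2(k/t)(1+\log(t/k))$. Thus $\varepsilon_t\le\varepsilon_k$, and $\sum_{t\ge k}\varepsilon_t/(t+1)\le K_1\varepsilon_k$ for an absolute constant $K_1$. Summing the increments gives
$$R(\theta^l)\ge\varphi_l-\varepsilon_l\ge\varphi_k-(K_1+2)\varepsilon_k.$$

Evaluating (10) at $\theta^0$ shows that $k_0\varphi_{k_0}$ is at least the realized revenue of the first $k_0$ departures. By (14), the corresponding statement holds for every $k\ge k_0$, which proves (a). By (13), $\varphi_{k_0}\ge R(\theta^0)-\varepsilon_{k_0}$, which proves (b). Under the hypothesis of (c), $\tilde\omega^t=\omega^t$ for $t\le k$, so $\varphi_k\ge R^*-\varepsilon_k$. We may take $K_0=K_1+3$. □

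## References

Anagnostides, I., et al. 2026. On the computational complexity of performative prediction. Preprint.

Andrade, G. P., R. Frongillo, G. Piliouras. 2022. No-regret learning in games is Turing complete. arXiv:2202.11871.

Asarin, E., O. Maler, A. Pnueli. 1995. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoret. Comput. Sci.* **138**(1) 35–65.

Baek, J., V. F. Farias, F. Wu. 2026. Misspecified estimate-then-optimize leads to supra-competitive prices. arXiv:2605.16064.

Brumelle, S. L., J. I. McGill. 1993. Airline seat allocation with multiple nested fare classes. *Oper. Res.* **41**(1) 127–137.

Chaitin, G. J. 1975. A theory of program size formally identical to information theory. *J. ACM* **22**(3) 329–340.

Cooper, W. L., T. Homem-de-Mello, A. J. Kleywegt. 2006. Models of the spiral-down effect in revenue management. *Oper. Res.* **54**(5) 968–987.

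Cooper, W. L., T. Homem-de-Mello, A. J. Kleywegt. 2015. Learning and pricing with models that do not explicitly incorporate competition. *Oper. Res.* **63**(1) 86–103.

Cooper, W. L., L. Li. 2012. On the use of buy up as a model of customer choice in revenue management. *Production Oper. Management* **21**(5) 833–850.

Esponda, I., D. Pouzo, Y. Yamamoto. 2021. Asymptotic behavior of Bayesian learners with misspecified models. *J. Econom. Theory* **195** 105260.

Farina, G., J. C. Perdomo. 2026. The stability of online algorithms in performative prediction. arXiv:2602.24207.

Fudenberg, D., G. Lanzani, P. Strack. 2021. Limit points of endogenous misspecified learning. *Econometrica* **89**(3) 1065–1098.

Gamarnik, D. 2002. On deciding stability of constrained homogeneous random walks and queueing systems. *Math. Oper. Res.* **27**(2) 272–293.

Hirota, D. 2026. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944.

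Lee, S., T. Homem-de-Mello, A. J. Kleywegt. 2012. Newsvendor-type models with decision-dependent uncertainty. *Math. Methods Oper. Res.* **76**(2) 189–221.

Littlewood, K. 1972. Forecasting and control of passenger bookings. *AGIFORS Sympos. Proc.* **12** 95–117.

Maass, W., P. Orponen. 1998. On the effect of analog noise in discrete-time analog computations. *Neural Comput.* **10**(5) 1071–1095.

Mairal, J. 2013. Stochastic majorization-minimization algorithms for large-scale optimization. *Adv. Neural Inform. Processing Systems* **26**.

Minsky, M. L. 1967. *Computation: Finite and Infinite Machines.* Prentice-Hall, Englewood Cliffs, NJ.

Neal, R. M., G. E. Hinton. 1998. A view of the EM algorithm that justifies incremental, sparse, and other variants. M. I. Jordan, ed. *Learning in Graphical Models.* Kluwer, Dordrecht, 355–368.

Sturt, B. 2021. The value of robust assortment optimization under ranking-based choice models. arXiv:2112.05010.
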